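\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pj}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A global error bound for rank-adaptive tensor completion in the tensor-train format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper a global recovery theory is developed for Riemannian rank-adaptive methods (RRAMs) in the tensor-train (TT) format. The RRAM of Vermeylen and Van Barel (2024) inspects only the Riemannian gradient and one small matrix per bond. We prove that, if the cores of the target are well conditioned, these quantities bound the full error at every incoherent point that fits the data slightly better than the zero tensor. Moreover, for any sufficient rank bound, the target is the only local minimizer among these points. The number of samples is $n\log n$ times a polynomial in the order $d$ and the conditioning parameters, where $n$ is the mode size. Under a restricted isometry property, the error bound has no dependence on $d$. In contrast, if the rank is fixed at its true value, spurious local minimizers appear at the sharp threshold $(1+o(1))/\sqrt d$ for the isometry constant. Lastly, two rank-adaptive sweeps from any weakly correlated start are shown to estimate the tensor and identify its rank from about $d^2nr^2$ noisy entries, where $r$ bounds the rank. For a nonnegative tensor, the constant tensor is such a start.
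\end{abstract}

\section{Introduction}

The \emph{low-rank tensor completion problem (LRTCP)} asks for a tensor $A\in\mathbb{R}^{n_1\times\cdots\times n_d}$, $d\ge3$, given its entries at a list $\Omega$ of $m$ multi-indices. In the tensor-train format it is posed as
\begin{equation}\label{eq:lrtcp}
\min_{X\in\M_{\le k}} f_\Omega(X),\qquad f_\Omega(X):=\frac1{2m}\sum_{\omega\in\Omega}\big(X(\omega)-A(\omega)\big)^2 .
\end{equation}
A \emph{tensor-train decomposition (TTD)} \cite{Ose} writes the entries of $X$ as matrix products $X(\omega)=X_1(\omega_1)\cdots X_d(\omega_d)$, with $X_i(\omega_i)\in\mathbb{R}^{r_{i-1}\times r_i}$ and $r_0=r_d=1$. The smallest possible $r_i$ is the rank of the unfolding $X^{<i>}$, which separates the first $i$ modes from the others. These numbers form the \emph{TT-rank}, and $\M_{\le k}$ is the variety of tensors of TT-rank at most $k=(k_1,\dots,k_{d-1})$. We write $n:=\max_i n_i\ge2$.

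Since the rank of $A$ is rarely known, RRAMs alternate between optimization at fixed rank and changes of the rank \cite{GA,Ste}. The tangent cone to $\M_{\le k}$ \cite{Kut} is difficult to project onto. Vermeylen and Van Barel \cite{VV} therefore search only $d-1$ small subcones, each of which involves two neighbouring cores. In their experiments this often reveals the rank after one outer iteration. They leave the convergence analysis open and point out that the required number of samples is unknown. The basic question is whether so small a part of the gradient can be trusted: if it is small, must the iterate be close to $A$?

The existing guarantees for Riemannian methods in this format are local \cite{BZ,CLX,QWZ}. They need a start whose error is a small fraction of the smallest nonzero singular value of the unfoldings of $A$. For completion, Cai, Li and Xia \cite{CLX} construct one from about $n^{d/2}$ samples. Global results are available for matrices, both for completion with a penalty that enforces incoherence \cite{GLM} and under a restricted isometry property (RIP) \cite{HLB,MZ}. For Tucker and tree formats they are available when the tensor is fully observed \cite{FG,Fur}. Nearly linear sample sizes have been obtained with side information \cite{LN,YX}. The closest such result is that of Yu and Xi \cite{YX}, who contract the data to matrices using weight vectors that detect all latent factors, and obtain a consistent estimator from $n^{1+\kappa}$ samples for any $\kappa>0$ and fixed $d$.

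In this paper we answer the question above in terms of a constant $\beta$ of $A$. It is controlled by the worst single core, and not by a product over the cores. Three results are proven.

The main one, Theorem~\ref{thm:main}, concerns \eqref{eq:lrtcp} itself, with one sampling set and no penalty. For all incoherent $X$ with $f_\Omega(X)\le(1-\theta^2)f_\Omega(0)$, the error $\|X-A\|$ is bounded by the quantities that the RRAM computes. For every sufficient $k$, the only local minimizer among these $X$ is $A$. The sample size is nearly linear in $n$ and polynomial in $d$ and $1/\theta$, so the theorem covers points that are almost orthogonal to $A$. To our knowledge it is the first non-local result on the landscape of \eqref{eq:lrtcp} with such a sample size.

Secondly, we quantify the benefit of rank adaptation under the RIP with constant $\delta$. If the rank may be increased, no point with correlation above $\delta/\beta$ can trap the method, whatever the order. If the rank is fixed at its true value, $\delta$ has to be of order $1/\sqrt d$, and we determine the leading constant (Theorem~\ref{thm:rip} and Proposition~\ref{prop:sharp}).

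Thirdly, Theorem~\ref{thm:alg} gives a polynomial-time guarantee for noisy data that makes no assumption on the iterates. Its sample size depends on $d$, $n$ and the rank bound $k$ as $d^2nk^2$, up to a logarithm. The dimension of the variety is about $dnk^2$.

Section~\ref{sec:prelim} contains the preliminaries. Section~\ref{sec:method} proves an angle condition for the subcones and the results under the RIP. Section~\ref{sec:rram} treats completion. The concentration bounds are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We first fix the notation and describe the subcones by projectors. Afterwards, optimality conditions and incoherence are discussed.

\subsection{Notation}

Tensors are regarded as functions of a uniformly distributed multi-index $\omega$, with $\langle Y,Z\rangle:=\E[Y(\omega)Z(\omega)]$ and induced norm $\|\cdot\|$. This is a rescaled Frobenius norm. The same averaging is used for functions of a subset of the modes, for contractions, and for gradients. The largest absolute entry is $\|Y\|_\infty$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm.

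The \emph{SVD at bond $i$} is $Y=\sum_\alpha\sigma_{i,\alpha}(Y)\,u_\alpha\otimes v_\alpha$, with decreasing singular values, orthonormal functions $u_\alpha$ of $\omega_{\le i}$, and orthonormal functions $v_\alpha$ of $\omega_{>i}$. We let $\|Y\|_{i,s}^2:=\sum_{\alpha\le s}\sigma_{i,\alpha}(Y)^2$. Then $|\langle Y,Z\rangle|\le\|Y\|_{i,s}\|Z\|$ whenever $\rank Z^{<i>}\le s$.

The TT-ranks of $A$ and of a point $X\neq0$ are $r'$ and $r$. Unless stated otherwise, $\|A\|=1$. We put
\[
E:=X-A,\qquad \bar r:=\max_i r_i',\qquad \sigma:=\min_i\sigma_{i,r_i'}(A),\qquad c(X):=\frac{|\langle X,A\rangle|}{\|X\|\|A\|},
\]
and call $c(X)$ the \emph{correlation} of $X$.

\subsection{Tangent space and subcones}\label{sec:cone}

For $1\le i<d$, let $L_i$ act on the first $i$ modes as the orthogonal projector onto the column space of $X^{<i>}$. Let $R_i$ act on the other modes as the projector onto the row space, and let $L_0:=R_d:=I$. The ranges of the $L_i$ decrease with $i$, those of the $R_i$ increase, and $L_i$ commutes with $R_j$ for $i\le j$. Thus,
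\[
D_i:=L_{i-1}-L_i\quad(1\le i<d),\qquad D_d:=L_{d-1}
\]
are mutually orthogonal projectors with sum $I$, and $D_iX=0$ for $i<d$. Define, for $1\le i<d$,
\begin{equation}\label{eq:proj}
T:=\sum_{j=1}^dD_jR_j,\qquad N_i:=D_i(R_{i+1}-R_i),\qquad
\Pj:=T+\sum_{j<d}N_j=\sum_{j<d}D_jR_{j+1}+D_d .
\end{equation}
Here $T$ projects onto the tangent space of the fixed-rank manifold at $X$ \cite{LOV}. The projectors $T,N_1,\dots,N_{d-1}$ are mutually orthogonal. In orthonormal bases, $N_iY$ is the matrix $P_i(X,Y)$ of \cite[Proposition~3.1]{VV}, and the $i$th subcone consists of the elements of $\ran N_i$ with bounded rank at bond $i$. The same projectors are used for error estimation and bond expansion in the density matrix renormalization group (DMRG) \cite{GLD,HHS}.

We use the following properties of these projectors and of the two-site projector $\Pi_i:=L_{i-1}R_{i+1}$.
\begin{itemize}
\item $\Pi_i-N_i=L_iR_{i+1}+D_iR_i$ projects onto a subspace of the tangent space that contains $X$.
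\item An element of $\ran\Pi_i$ has rank at most $r_j$ at every bond $j\ne i$.
\item If $\xi\in\ran T$ and $Y_i\in\ran N_i$, then $\xi+\sum_iY_i$ has rank at most $2r_j+\rank Y_j^{<j>}$ at bond $j$. Indeed, apart from $Y_j$, all terms given by \eqref{eq:proj} lie in $\ran L_j$ or in $\ran R_j$.
\item If $Y\in\ran N_i$, the nonzero singular values of $X+Y$ at bond $i$ are those of $X$ together with those of $Y$.
\end{itemize}

\subsection{Optimality conditions}

Let $f_W(X):=\frac12\langle E,WE\rangle$ for a symmetric operator $W$, with gradient $G:=WE$. The choice $W=I$ gives the low-rank approximation problem. The LRTCP corresponds to
\[
\langle Y,WZ\rangle=\langle Y,Z\rangle_\Omega:=\frac1m\sum_{\omega\in\Omega}Y(\omega)Z(\omega),
\]
with seminorm $\|\cdot\|_\Omega$. An RRAM that raises each rank by at most $s$ sees the gradient through
\begin{equation}\label{eq:g}
g_s(X):=\Big(\|TG\|^2+\sum_{i<d}\|N_iG\|_{i,s}^2\Big)^{1/2}.
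\end{equation}
The next lemma applies a known argument for matrices \cite{HLB} to one bond.

\begin{lemma}\label{lem:opt}
Let $X\ne0$ be a local minimizer of $f_W$ on $\M_{\le k}$. Then $TG=0$, and $N_iG=0$ whenever $r_i<k_i$. Furthermore, let $(s_0,u_0,v_0)$ be the smallest nonzero singular triple of $X$ at bond $i$, and let $u\otimes v\in\ran N_i$ with $\|u\|=\|v\|=1$. Then $Y:=u\otimes v_0+u_0\otimes v$ satisfies $\|Y\|^2=2$ and
\[
-\langle G,u\otimes v\rangle\le\tfrac12s_0\langle Y,WY\rangle .
\]
\end{lemma}
\begin{proof}
The fixed-rank manifold through $X$ lies in $\M_{\le k}$, so $TG=0$. If $r_i<k_i$, so does every line $X+t\,u\otimes v$, and hence $N_iG=0$. The curve $X+s_0tY+s_0t^2u\otimes v$ replaces $s_0u_0\otimes v_0$ by $s_0(u_0+tu)\otimes(v_0+tv)$ and stays in $\ran\Pi_i$. It therefore lies in $\M_{\le k}$. The coefficient of $t^2$ in $f_W$ along this curve is $s_0\langle G,u\otimes v\rangle+\frac12s_0^2\langle Y,WY\rangle$, which must be nonnegative.
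\end{proof}

\subsection{Incoherence}

\begin{definition}
A tensor $X\ne0$ is \emph{$\mu$-incoherent} if $\|X\|_\infty\le\mu\|X\|$ and $\|u\|_\infty\le\mu\|u\|$ for every $u$ in the column or row space of an unfolding $X^{<i>}$.
\end{definition}

An orthonormal basis of such a space satisfies $\sum_\alpha u_\alpha^2\le\mu^2$ pointwise. Hence $r_i\le\mu^2$. Moreover, for every $Y$,
\begin{equation}\label{eq:point}
|(L_iY)(\omega)|\le\mu\|Y(\cdot,\omega_{>i})\|,\qquad |(R_iY)(\omega)|\le\mu\|Y(\omega_{\le i},\cdot)\|.
\end{equation}
For any singular triple $(s,u,v)$ of a tensor $Y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:singvec}
\|u\|_\infty,\ \|v\|_\infty\le\|Y\|_\infty/s .
\end{equation}
The same argument shows that $A$ is always $(\|A\|_\infty/\sigma)$-incoherent.

\section{Methodology}\label{sec:method}

We first show that the subcones capture a fixed fraction of the error. Afterwards, we determine what is lost when a rank bound prevents their use.

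\subsection{Rank increase}

\subsubsection{Conditioning of the cores}

For functions $u$ of $\omega_{<j}$ and $w$ of $\omega_{>j}$, we denote the contractions with $A$ by $u\cdot A$, $A\cdot w$ and $u\cdot A\cdot w$. The last one is a function of $\omega_j$ alone.

\begin{definition}[Transmission constant]
The \emph{transmission constant} of $A\neq0$ is the largest $\beta\in[0,1]$ such that
\begin{equation}\label{eq:beta}
\|A\|\,\|u\cdot A\cdot w\|\ge\beta\,\|u\cdot A\|\,\|A\cdot w\|
\end{equation}
for all $2\le j\le d-1$ and all such $u$ and $w$.
\end{definition}

The constant is invariant under scaling of $A$. For a core $A_j$, let $\kappa_-(A_j)$ and $\kappa_+(A_j)$ be the minimum and maximum of $\|x^\top A_j(\cdot)z\|$ over unit vectors $x$ and $z$.

\begin{proposition}\label{prop:beta}
\begin{enumerate}
\item[(a)] For any TTD of $A$, inequality \eqref{eq:beta} holds at mode $j$ with the constant $\kappa_-(A_j)^2/\kappa_+(A_j)^2$.
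\item[(b)] Let $A_j=A_j^0+\eta Z_j$, where $0<\eta\le1$, $\kappa_+(A_j^0)\le1$, and the $Z_j$ have independent standard normal entries. If the bond dimensions are at most $\frac14\min_jn_j$, then $\beta\ge c_0\eta^4$ with probability at least $1-2\sum_je^{-n_j}$. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Write $A(\omega)=\ell(\omega_{<j})^\top A_j(\omega_j)\rho(\omega_{>j})$. Put $x:=\E[u\ell]$, $z:=\E[w\rho]$, $\|\ell\|^2:=\E|\ell|^2$ and $\|\rho\|^2:=\E|\rho|^2$. The claim follows from
\[
\|A\|\ge\kappa_-\|\ell\|\|\rho\|,\quad \|u\cdot A\cdot w\|\ge\kappa_-|x||z|,\quad
\|u\cdot A\|\le\kappa_+|x|\|\rho\|,\quad \|A\cdot w\|\le\kappa_+\|\ell\||z|.
\]

(b) For fixed unit vectors $x,z$, the $n_j$ values of $x^\top Z_j(\cdot)z$ are independent standard normals. Their averaged norm exceeds $4$ with probability at most $(\sqrt2e^{-4})^{n_j}$. A union bound over two $\frac14$-nets, which give at most $3^{n_j}$ pairs, yields $\kappa_+(Z_j)\le8$ except with probability $e^{-n_j}$. In that case $\kappa_+(A_j)\le9$.

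If moreover $\kappa_-(A_j)\le t\le1$, then $\|x^\top A_j(\cdot)z\|\le2t$ for a pair from two fixed $(t/18)$-nets. There are at most $(45/t)^{n_j/2}$ such pairs. Bounding the Gaussian density by its maximum, each has this property with probability at most $(2t\sqrt e/\eta)^{n_j}$. For $t=\eta^2/(180e^3)$ the product is $e^{-n_j}$. Now apply (a).
\end{proof}

By (a), $\beta>0$ if no interior core, viewed as a linear map from matrices to $\mathbb{R}^{n_j}$, annihilates a rank-one matrix. This is weaker than injectivity of the cores in the sense of \cite{PVWC}. By a dimension count it holds for almost all cores when $n_j\ge r'_{j-1}+r'_j-1$, which includes all formats of the random test tensors in \cite{VV}. Part (b) with $A_j^0=0$ and $\eta=1$ bounds $\beta$ by an absolute constant for Gaussian cores.

Part (b) also shows that tensors with good constants lie near every incoherent tensor whose modes are large enough. Let $A^0$ be $\mu$-incoherent with norm one, and choose its cores such that the partial products $A_1^0\cdots A_j^0$ have orthonormal columns. Then $\kappa_+(A_j^0)\le1$. Averaging over the preceding indices shows that each product of consecutive matrices $A_j^0(\omega_j)$ has norm at most $\mu$. Expanding the perturbed product gives
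\[
\|A-A^0\|_\infty\le\mu\big((1+\mu\eta z)^d-1\big),\qquad z:=\max_{j,a}\|Z_j(a)\|_2 .
\]
Thus, an inverse-polynomial $\eta$ hardly changes the entries and makes $\beta$ at least inverse-polynomial.

\subsubsection{Angle condition for the subcones}

All later results rest on the following observation. If one mode is left free, the row spaces of any correlated tensor detect the whole row space of $A$.

\begin{lemma}\label{lem:key}
Let $X\ne0$ and $1\le i<d$. For every linear operator $K$ on the first $i$ modes,
\[
\|KR_{i+1}A\|\ge\beta\,c(X)\,\|KA\| .
\]
The same holds with $L_{i-1}$ in place of $R_{i+1}$ if $K$ acts on the last $d-i$ modes.
\end{lemma}
\begin{proof}
The case $i=d-1$ is trivial. Otherwise, let $u$ run through the images under $K^\top$ of an orthonormal basis of the functions of $\omega_{\le i}$. Let $w$ run through an orthonormal basis of the row space of $X^{<i+1>}$. By \eqref{eq:beta} with $j=i+1$,
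\[
\|KR_{i+1}A\|^2=\sum_{u,w}\|u\cdot A\cdot w\|^2\ge\beta^2\sum_u\|u\cdot A\|^2\sum_w\|A\cdot w\|^2=\beta^2\|KA\|^2\|R_{i+1}A\|^2 .
\]
Since $R_{i+1}X=X$, we have $\|R_{i+1}A\|\ge c(X)$. The second claim follows by reversing the order of the modes.
\end{proof}

\begin{theorem}[Angle condition]\label{thm:angle}
Every $X\ne0$ satisfies $\|\Pj(X-A)\|\ge\beta\,c(X)\,\|X-A\|$.
\end{theorem}
\begin{proof}
For $i<d$ we have $D_iE=-D_iA$, so Lemma~\ref{lem:key} gives $\|D_iR_{i+1}E\|\ge\beta c(X)\|D_iE\|$. Square these inequalities, sum them, add $\|D_dE\|^2$, and use \eqref{eq:proj}.
\end{proof}

Remark that the order, the ranks and $\sigma$ do not appear in this inequality.

\subsubsection{Rank estimation}

According to \cite[Proposition~3.3]{VV}, $N_iG$ has rank $r_i'-r_i$ at a stationary point of the approximation problem. This statement needs a hypothesis. Let $d\ge4$, $n_i=2$, and
\begin{equation}\label{eq:parity}
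\chi(\omega):=(-1)^{\omega_1+\dots+\omega_d},\qquad A:=(1+\chi)/\sqrt2,\qquad X:=1/\sqrt2 .
\end{equation}
Then $\Pj E=0$, whereas $r_i'-r_i=1$ for all $i$. In this example $\beta=0$. The next proposition shows that $\beta>0$ suffices, and that the rank can also be read off at non-stationary points.

\begin{proposition}
For all $X\ne0$, $i$ and $\alpha$,
\[
\beta^2c(X)^2\,\sigma_{i,\alpha}(A)\le\sigma_{i,\alpha}(\Pi_iA)\le\sigma_{i,\alpha}(A).
\]
If $\beta>0$ and $TE=0$, then $N_iE$ has rank $r_i'-r_i$ at bond $i$.
\end{proposition}
\begin{proof}
Let $A^{<i>}=U\Sigma V^\top$ be a compact SVD. Lemma~\ref{lem:key} with $K$ of rank one shows that all singular values of $L_{i-1}U$ and $R_{i+1}V$ lie in $[\beta c(X),1]$. The inequalities follow because $(\Pi_iA)^{<i>}=(L_{i-1}U)\Sigma(R_{i+1}V)^\top$. If $TE=0$, then $c(X)=\|X\|>0$ and $\Pi_iA=X-N_iE$, where the two ranks add.
\end{proof}

\subsection{Effect of the rank bound}

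In this subsection $k\ge\bar r$ is a common bound for all bonds. We assume the RIP in the form
\begin{equation}\label{eq:rip}
|\langle Y,(W-I)Z\rangle|\le\delta\|Y\|\|Z\|\qquad\text{for all }Y,Z\in\M_{\le3k}.
\end{equation}
It follows by polarization from the usual RIP of order $6k$. That property holds with high probability for $O(\delta^{-2}dnk^2\log(dk))$ Gaussian measurements, see \cite{QWZ}.

\begin{theorem}\label{thm:rip}
Assume \eqref{eq:rip} and let $0\ne X\in\M_{\le k}$.
\begin{enumerate}
\item[(a)] $\big(\beta c(X)-\delta\big)\|X-A\|\le g_{\bar r}(X)\le(1+\delta)\|X-A\|$.
\item[(b)] If $X$ is a local minimizer of $f_W$ on $\M_{\le k}$, then $X=A$ or
\[
\beta c(X)\le\delta\Big(1+(1+\delta)\sqrt{(d-1)\bar r/k}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The tensor $N_iE=-N_iA$ has rank at most $\bar r$ at bond $i$. Thus $Z:=\Pj E$ lies in $\M_{\le3k}$, and $\langle Z,G\rangle\le g_{\bar r}(X)\|Z\|$. By \eqref{eq:rip},
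\[
\|Z\|^2=\langle Z,E\rangle\le\big(g_{\bar r}(X)+\delta\|E\|\big)\|Z\| .
\]
Theorem~\ref{thm:angle} gives the lower bound. Next, let $H_i$ be the SVD of $N_iG$ at bond $i$, truncated to rank $\bar r$. Then $Y:=TG+\sum_iH_i$ lies in $\M_{\le3k}$, and
\[
g_{\bar r}(X)^2=\|Y\|^2=\langle Y,G\rangle\le(1+\delta)\|Y\|\|E\|.
\]

(b) Since $TG=0$, by (a) it suffices to prove
\begin{equation}\label{eq:Hi}
\|H_i\|\le(1+\delta)\,\delta\sqrt{\bar r/k}\,\|E\| .
\end{equation}
If $r_i<k$, then $H_i=0$. If $r_i=k$, Lemma~\ref{lem:opt} and \eqref{eq:rip} give $\sigma_{i,1}(H_i)\le(1+\delta)\sigma_{i,k}(X)$.

Let $S$ project onto the tensor product of the column and row spaces of $(X-H_i)^{<i>}$. Its range lies in $\ran\Pi_i\cap\M_{\le2k}$, and $SG=SN_iG=H_i$. Therefore
\[
\|X-H_i-SA\|=\|S(I-W)E\|\le\delta\|E\| .
\]
Consider the $k$ singular values of $X$ and the $\bar r$ of $H_i$, padded with zeros. Together they are the singular values of $X-H_i$. As $SA$ has rank at most $\bar r$, the Eckart--Young theorem bounds the sum of squares of the $k$ smallest by $\delta^2\|E\|^2$.

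Dividing the values of $H_i$ by $1+\delta$ does not increase this sum, and it makes them the $\bar r$ smallest values. The sum is thus at least $(k/\bar r)\|H_i\|^2/(1+\delta)^2$, which proves \eqref{eq:Hi}.
\end{proof}

The dependence on $d$ in (b) cannot be avoided.

\begin{proposition}\label{prop:sharp}
Let $k\ge\bar r\ge2$ and $\delta(1-\delta)>q:=\sqrt{(k-1)/((d-1)(\bar r-1))}$. There exist a tensor $A$ with $\beta=1$ and all ranks equal to $\bar r$, and a symmetric $W$ with $\|W-I\|_2\le\delta$, such that $f_W$ has a strict local minimizer $X\ne A$ on $\M_{\le k}$. Its correlation can be made arbitrarily close to one.
\end{proposition}
\begin{proof}
By scaling, $A$ need not be normalized. Give each mode an orthonormal basis consisting of $e_{a,b}$, $0\le a,b<\bar r$, and $z_1,\dots,z_{k-1}$. Put $z_0:=e_{0,0}$, $t:=\delta/q$, and let $0<\lambda\le1/t$. With $\lambda_0:=1$ and $\lambda_a:=\lambda$ for $a\ge1$, define
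\[
A:=\sum_{a_1,\dots,a_{d-1}}\lambda_{a_1}\cdots\lambda_{a_{d-1}}\;e_{0,a_1}\otimes e_{a_1,a_2}\otimes\cdots\otimes e_{a_{d-1},0}.
\]
For each $j$, the weights can be placed outside the $j$th core, which then has $\kappa_-=\kappa_+=1$. Hence $\beta=1$. Let
\[
B:=A-z_0^{\otimes d},\qquad J:=t\lambda\sum_{\alpha=1}^{k-1}z_\alpha^{\otimes d},\qquad X:=z_0^{\otimes d}+J .
\]
Then $c(X)\to1$ as $\lambda\to0$. Moreover, $E=J-B$, $J\perp B$ and $\|B\|^2\ge(d-1)(\bar r-1)\lambda^2$, so $\|J\|/\|E\|\le tq=\delta$. Let $Q$ be a reflection that maps $E/\|E\|$ to $-J/\|J\|$, and put $W:=I+(\|J\|/\|E\|)Q$. Then $G=-B$.

All ranks of $X$ equal $k$, so $\M_{\le k}$ is a smooth manifold near $X$. Represent $X$ by diagonal cores with diagonal entries $w_\alpha^{1/d}z_\alpha$, where $w_0:=1$ and $w_\alpha:=t\lambda$ for $\alpha\ge1$. Perturbing the cores to $X_i+h\dot X_i$ gives a curve $X+h\xi+h^2\xi'+O(h^3)$, and every tangent vector $\xi$ arises in this way.

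The basis tensors that occur in $B$ contain none of $z_1,\dots,z_{k-1}$ and differ from $z_0^{\otimes d}$ in at least two modes. Hence $\langle B,\xi\rangle=0$, and $X$ is stationary. Only those that differ in exactly two modes contribute to $\langle B,\xi'\rangle$. They have $e_{0,a}\otimes e_{a,0}$ in adjacent modes and coefficient $\lambda$. Thus,
\[
\langle B,\xi'\rangle=\lambda\sum_{i<d}\sum_{a\ge1}\sum_{\alpha\ge0}x_{ia\alpha}y_{ia\alpha},
\]
where $x_{ia\alpha}:=\langle\dot X_i(\cdot)_{0\alpha},e_{0,a}\rangle$ and $y_{ia\alpha}:=\langle\dot X_{i+1}(\cdot)_{\alpha0},e_{a,0}\rangle$. In $\xi$, the basis tensors
\[
z_0^{\otimes(i-1)}\otimes e_{0,a}\otimes z_\alpha^{\otimes(d-i)}\qquad\text{and}\qquad z_\alpha^{\otimes i}\otimes e_{a,0}\otimes z_0^{\otimes(d-i-1)}
\]
have coefficients $w_\alpha^{(d-i)/d}x_{ia\alpha}$ and $w_\alpha^{i/d}y_{ia\alpha}$. These basis tensors are all distinct, and $w_\alpha\ge t\lambda$. Therefore $\langle B,\xi'\rangle\le\|\xi\|^2/(2t)$. The second derivative of $f_W$ along the curve is
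\[
\langle\xi,W\xi\rangle-2\langle B,\xi'\rangle\ge(1-\delta-q/\delta)\|\xi\|^2 ,
\]
so the Riemannian Hessian is positive definite.
\end{proof}

For $k=\bar r\ge2$ and $\beta=1$, spurious minimizers with correlation close to one are thus absent if $\delta(1+(1+\delta)\sqrt{d-1})<1$. They can occur if $\delta(1-\delta)\sqrt{d-1}>1$. The threshold is $(1+o(1))/\sqrt d$ as $d\to\infty$. For $k$ up to a small multiple of $d\bar r$, it is of order $\sqrt{k/(d\bar r)}$. By Theorem~\ref{thm:rip}(a), a rank increase in one of the subcones escapes from every such minimizer with $c(X)>\delta/\beta$.

\section{Riemannian rank-adaptive method}\label{sec:rram}

We now return to the LRTCP. The elements of $\Omega$ are drawn independently and uniformly. The RIP fails in this setting, even for tensors of rank one.

\subsection{Stopping criterion and overfitting}

\begin{theorem}[Global error bound]\label{thm:main}
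There is an absolute constant $C$ with the following property. Let $A$ be $\mu$-incoherent with $\beta>0$, let $0<\theta\le1$ and $0<p\le\frac12$, and assume that
\[
m\ge\Lambda^C\,n\log(n/p),\qquad\Lambda:=\frac{d\mu}{\beta\theta\sigma}.
\]
With probability at least $1-p$, the following holds simultaneously for all $\mu$-incoherent $X$ with $f_\Omega(X)\le(1-\theta^2)f_\Omega(0)$.
\begin{enumerate}
\item[(a)] $\|X-A\|\le\Lambda^Cg_1(X)$, where $g_1$ is given by \eqref{eq:g} with $G=\nabla f_\Omega(X)$.
\item[(b)] If $X$ is a local minimizer of \eqref{eq:lrtcp} for some $k\ge r'$, then $X=A$.
\end{enumerate}
\end{theorem}

The proof uses three properties of the sampling set, which are established in the appendix. A superscript $A$ marks the projectors of Section~\ref{sec:cone} at the point $A$.

\begin{lemma}\label{lem:sample}
Let $A$ be $\mu$-incoherent, $0<\zeta\le1$, and $m\ge C_0\zeta^{-4}dn\mu^4\log(dn\mu/p)$ for a large absolute constant $C_0$. With probability at least $1-p$:
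\begin{enumerate}
\item[(S1)] $|\langle Y,Z\rangle_\Omega-\langle Y,Z\rangle|\le\zeta\|Y\|_\infty(\|Z\|+\|Z\|_\Omega)$ for all $Y,Z$ with ranks at most $2\mu^2$. In particular, $|\|Y\|_\Omega-\|Y\||\le\zeta\|Y\|_\infty$.
\item[(S2)] $|\langle\phi,\psi\rangle_\Omega-\E\phi\,\E\psi|\le\zeta^2\|\phi\|\|\psi\|$ for all functions $\phi$ of $\omega_j$ and $\psi$ of $\omega_l$ with $j\ne l$.
\item[(S3)] $\|\xi\|\le2\|\xi\|_\Omega$ for all $\xi\in\ran T^A$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau:=\Lambda^{-C_1}$ and $\zeta:=\tau^4$, where $C_1$ is a large absolute constant. For $C\ge C_1$ large enough, Lemma~\ref{lem:sample} applies, and we assume (S1)--(S3). We write $a\lesssim b$ if $a\le\Lambda^{C'}b$ with an absolute constant $C'$ that does not depend on $C_1$. Note that $\Lambda\ge3$.

Let $X$ be as in the theorem and $\epsilon:=\|E\|$. Suppose that $g_1(X)\le\tau\epsilon$, or that $X$ is a local minimizer as in (b). It suffices to prove that $\epsilon=0$. In both cases
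\begin{equation}\label{eq:TG}
\|TG\|\le\tau\epsilon .
\end{equation}
All tensors to which (S1) is applied below have ranks at most $2\mu^2$, by Section~\ref{sec:cone}.

\emph{Step 1: norm and correlation.}
The bound on $f_\Omega(X)$ gives $\|X\|_\Omega\le2\|A\|_\Omega$ and
\[
2\langle X,A\rangle_\Omega\ge\|X\|_\Omega^2+\theta^2\|A\|_\Omega^2\ge2\theta\|X\|_\Omega\|A\|_\Omega .
\]
By (S1), $\|X\|\le3$ and $c(X)\ge\theta(1-\zeta\mu)^2-3\zeta\mu\ge\theta/2$. In particular, $\epsilon\le4$ and $\|E\|_\infty\le4\mu$. By \eqref{eq:point}, also $\|TE\|_\infty\lesssim1$ and $\|N_iA\|_\infty\lesssim1$.

\emph{Step 2: the error is small.}
By (S1),
\[
\|TE\|^2=\langle TE,E\rangle\le\|TE\|\|TG\|+8\mu\zeta\|TE\|_\infty ,
\]
so $\|TE\|\lesssim\tau$. Let $(s,u,v)$ be the largest singular triple of $N_iA$ at bond $i$. We claim that $s\lesssim\tau$, and we may assume $s\ge\tau$. Then $\|u\|_\infty,\|v\|_\infty\lesssim1/\tau$ by \eqref{eq:singvec}. Since $\langle E,u\otimes v\rangle=-s$, property (S1) gives
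\begin{equation}\label{eq:Guv}
|\langle G,u\otimes v\rangle+s|\lesssim\zeta/\tau^2=\tau^2 .
\end{equation}
This proves the claim if $g_1(X)\le\tau\epsilon$ or $N_iG=0$.

In the remaining case, $X$ is a local minimizer with $r_i=k_i\ge r_i'$. Take $s_0$ and $Y$ as in Lemma~\ref{lem:opt}. We have $\|Y\|_\infty\lesssim1/\tau$, so $\|Y\|_\Omega\le2$ by (S1). The lemma and \eqref{eq:Guv} yield $s\le2s_0+\tau$. On the other hand, $X+N_iA$ has $r_i+1>r_i'$ singular values that are at least $\min(s,s_0)$. It differs by $(\Pi_i-N_i)E$ from $\Pi_iA$, which has rank at most $r_i'$. Thus $\min(s,s_0)\le\|TE\|\lesssim\tau$, and the claim follows.

Since $N_iA$ has rank at most $\mu^2$ at bond $i$, we obtain $\|\Pj E\|\lesssim\tau$. Theorem~\ref{thm:angle} gives
\begin{equation}\label{eq:small}
\epsilon\lesssim\tau .
\end{equation}
In particular, $\sigma_{i,r_i'}(X)\ge\sigma/2$ for all $i$.

\emph{Step 3: a pointwise bound.}
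To pass from \eqref{eq:small} to $\epsilon=0$, we need estimates that are proportional to $\epsilon$. For a function $Y$ of a nonempty set of modes, define the norm
\[
[Y]:=\min\Big\{\sum_j\|\phi_j\| \;:\; \phi_j\ge0,\ |Y(\omega)|\le\sum_j\phi_j(\omega_j)\text{ for all }\omega\Big\},
\]
where $j$ runs over those modes. If we take the norm of $Y$ over some of the modes, the corresponding $\phi_j$ are replaced by the constants $\|\phi_j\|$. Hence, contracting some of the modes with a function of norm one does not increase $[\cdot]$. By \eqref{eq:point}, the projectors $L_i,R_i,L_i^A,R_i^A$ increase it by a factor of at most $\mu$.

Each $D_iE$ lies in $\ran(L_{i-1}R_i^A)$, because $D_iE=-D_iA$ for $i<d$. By \eqref{eq:point}, $|D_iE(\omega)|$ is at most $\mu^2$ times the norm of the slice of $D_iE$ with index $\omega_i$. Consequently,
\begin{equation}\label{eq:env}
[E]\le\mu^2\sum_i\|D_iE\|\le\mu^2\sqrt d\,\epsilon .
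\end{equation}

Next, let $a$ be a function of $\omega_{\le i}$ and $b$ a function of $\omega_{>i}$, with $\|a\|_\infty,\|b\|_\infty\le M$ and $[a],[b]\le t$. The dominating functions $\phi_j$ of $a$ and $\psi_l$ of $b$ can be truncated at $M$. As in the matrix case \cite{KMO}, we apply (S2) to their squares:
\[
\|\phi_j\psi_l\|_\Omega^2\le\|\phi_j\|^2\|\psi_l\|^2+\zeta^2M^2\|\phi_j\|\|\psi_l\| .
\]
Taking square roots and summing over $j\le i<l$ gives
\begin{equation}\label{eq:prod}
\max\big(\|a\otimes b\|,\|a\otimes b\|_\Omega\big)\le t^2+d\zeta Mt .
\end{equation}

\emph{Step 4: the residual is much smaller than the error.}
By \eqref{eq:proj}, $I-T=\sum_{i<d}D_i(I-R_i)$. Inserting the singular triples $(s_\alpha,u_\alpha,v_\alpha)$ of $A$ at each bond $i$, we find
\begin{equation}\label{eq:normal}
-(I-T)E=(I-T)A=\sum_{i<d}\sum_\alpha s_\alpha\,(D_iu_\alpha)\otimes\big((I-R_i)v_\alpha\big).
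\end{equation}
There are at most $d\mu^2$ terms, and both factors of each term have entries bounded by $2\mu^2$. Since $D_iX=(I-R_i)X=0$,
\[
s_\alpha D_iu_\alpha=-D_i(E\cdot v_\alpha),\qquad s_\alpha(I-R_i)v_\alpha=-(I-R_i)(u_\alpha\cdot E).
\]
By \eqref{eq:env} and $s_\alpha\ge\sigma$, both factors satisfy $[\cdot]\lesssim\epsilon$. Then \eqref{eq:prod} and \eqref{eq:small} give $\|(I-T)E\|_\Omega\lesssim\tau\epsilon$. Furthermore, by \eqref{eq:TG},
\[
\|E\|_\Omega^2=\langle G,TE\rangle+\langle E,(I-T)E\rangle_\Omega\le\tau\epsilon^2+\|E\|_\Omega\|(I-T)E\|_\Omega .
\]
Therefore
\begin{equation}\label{eq:res}
\|E\|_\Omega\lesssim\sqrt\tau\,\epsilon .
\end{equation}

\emph{Step 5: the surplus singular values are negligible.}
Suppose that $r_i>r_i'$. The span of the first $r_i'+1$ left singular functions of $X$ contains a unit $u$ that is orthogonal to the column space of $A^{<i>}$. Let $v:=u\cdot X/\|u\cdot X\|$. Then $u\otimes v$ is a tangent vector at $X$ with entries bounded by $\mu^2$. By (S1), \eqref{eq:TG} and \eqref{eq:res},
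\begin{equation}\label{eq:surplus}
\sigma_{i,r_i'+1}(X)\le\langle E,u\otimes v\rangle\le\tau\epsilon+\zeta\mu^2(\epsilon+\|E\|_\Omega)\lesssim\tau\epsilon .
\end{equation}

\emph{Step 6: conclusion.}
Expand $F:=(I-T^A)E=(I-T^A)X$ as in \eqref{eq:normal}, with the roles of $X$ and $A$ exchanged. The terms with $\alpha\le r_i'$ have $\sigma/2\le s_\alpha\le3$ and are bounded as in Step~4. The other terms have entries bounded by $4\mu^4s_\alpha\lesssim\tau\epsilon$, by \eqref{eq:surplus}. Hence $\|F\|+\|F\|_\Omega\lesssim\tau\epsilon$. By (S3) and \eqref{eq:res},
\[
\epsilon\le2\|T^AE\|_\Omega+\|F\|\le2\|E\|_\Omega+2\|F\|_\Omega+\|F\|\lesssim\sqrt\tau\,\epsilon .
\]
For $C_1$ large enough, this forces $\epsilon=0$.
\end{proof}

Part (a) shows that $g_1$ is a reliable stopping criterion, and that the full tangent cone is not needed. It applies to iterates that depend on $\Omega$ in any way. Consider a descent method that has gained a fraction $\theta^2$ over the zero tensor. If its iterates remain $\mu$-incoherent and $g_1$ tends to zero, then they converge to $A$. Part (b) shows that too large a rank bound does not cause overfitting within the same region.

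Each of the three qualitative hypotheses is needed. Without incoherence of $X$, changing one unobserved entry of $A$ gives a spurious global minimizer when $k_i>r_i'$ for all $i$. Without $\beta>0$, example \eqref{eq:parity} has $g_1(X)\to0$ as $m\to\infty$. Without the margin $\theta$, the bound (a) fails for $A=\chi$, a small constant tensor $X$, and large $m$.

\subsection{Algorithm}

Theorem~\ref{thm:main} does not assert that the iterates of a given method stay incoherent. With fresh samples for each step, this question can be avoided and noise can be allowed. We observe independent pairs $(\omega,y)$, with $\omega$ uniform, such that
\begin{equation}\label{eq:noise}
\E[y\mid\omega]=A(\omega),\qquad\E[y^2\mid\omega]\le\nu^2 .
\end{equation}

Algorithm~\ref{alg:sweep} is a sampled version of the two-site DMRG sweep \cite{HRS}. At each bond it estimates the projection of $A$ onto the current two-site space, and it selects the rank by thresholding. Estimating cores from contracted data is familiar from \cite{Hur,YX}. The truncation of large samples is in the spirit of \cite{Min}.

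\begin{algorithm}[h]
\caption{Rank-adaptive sweep.}\label{alg:sweep}
\begin{algorithmic}[1]
\Require $X\ne0$ with projectors $R_i$, threshold $\tau$, batch size $m_0$, truncation level $t$
\State $\hat L_0\gets I$;
\For{$i=1,\dots,d-1$}
\State let $a(\omega_{\le i})$ and $b(\omega_{>i})$ be the vectors of values of orthonormal bases of $\ran\hat L_{i-1}$ on the first $i$ modes and of $\ran R_{i+1}$ on the other modes;
\State draw $m_0$ new samples and average the matrices $y\,ab^\top$, replacing those with norm above $t$ by zero;
\State let $\hat M_i\in\ran(\hat L_{i-1}R_{i+1})$ be the tensor with this matrix of coefficients;
\State let $\hat L_i$ project onto the left singular functions of $\hat M_i$ at bond $i$ with singular values above $\tau$;
\EndFor
\Ensure $X^+:=\hat L_{d-1}\hat M_{d-1}$
\end{algorithmic}
\end{algorithm}

The bases are stored as TT cores. If the ranks are at most $k$, each sample costs $O(dk^2)$ operations, and each bond needs one SVD of size at most $nk$.

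\begin{theorem}\label{thm:alg}
Assume \eqref{eq:noise} and $\beta>0$. Let $k\ge\bar r$, let $0<\varepsilon,p<1$, and let $X^{(0)}\in\M_{\le k}$ be independent of the samples with $c(X^{(0)})\ge\theta>0$. Put $V:=\nu^2nk$ and $\ell:=\log(4dnk/p)$. Run Algorithm~\ref{alg:sweep} from $X^{(0)}$ with $\tau=\beta\theta/(4\sqrt{dk})$, and then from its output with $\tau=\beta\varepsilon/(4\sqrt{dk})$. Each time, use $m_0=\lceil16V\ell/\tau^2\rceil$ and $t=\sqrt{Vm_0/\ell}$. The total number of samples is
\[
O\!\left(\frac{\nu^2}{\beta^2}\Big(\frac1{\theta^2}+\frac1{\varepsilon^2}\Big)d^2nk^2\,\ell\right).
\]
With probability at least $1-p$, the result $\hat X$ satisfies $\|\hat X-A\|\le\varepsilon$ and has TT-rank at most $r'$. If $\varepsilon<\sigma$, its TT-rank equals $r'$.
\end{theorem}
\begin{proof}
Consider step $i$ of a sweep, conditionally on the earlier samples, and suppose that all ranks so far are at most $k$. The matrix $S:=y\,ab^\top$ has as its mean the coefficient matrix of $M_i:=\hat L_{i-1}R_{i+1}A$. The vectors $a$ and $b$ are independent, have at most $nk$ components, and satisfy $\E aa^\top=I$ and $\E bb^\top=I$. Thus $\E SS^\top\preceq VI$ and $\E S^\top S\preceq VI$. For unit vectors $x,z$, the Cauchy--Schwarz inequality bounds the bias of the truncation:
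\[
\E\big[|x^\top Sz|\,\mathbf 1_{\|S\|_2>t}\big]\le\frac1t\,\E\big[(|y|\,|b|\,|x^\top a|)\,(|y|\,|a|\,|z^\top b|)\big]\le\frac Vt .
\]
By \eqref{eq:bern} in the appendix, except with probability $p/(2d)$,
\begin{equation}\label{eq:est}
\sigma_{i,1}(\hat M_i-M_i)\le\big(1+\sqrt2+\tfrac43\big)\sqrt{V\ell/m_0}\le\tau .
\end{equation}
Since $M_i$ has rank at most $r_i'$ at bond $i$, at most $r_i'$ singular functions are then kept. By induction, \eqref{eq:est} holds at all steps with probability at least $1-p$.

The tensor $(\hat L_{i-1}-\hat L_i)R_{i+1}A=(I-\hat L_i)M_i$ has rank at most $k$ and singular values at most $2\tau$ at bond $i$. By Lemma~\ref{lem:key},
\[
\|(\hat L_{i-1}-\hat L_i)A\|\le\frac{2\sqrt k\,\tau}{\beta c(X)} .
\]
The ranges of the $\hat L_i$ are nested, so
\[
A-X^+=\sum_{i<d}(\hat L_{i-1}-\hat L_i)A+\hat L_{d-1}(M_{d-1}-\hat M_{d-1})
\]
is an orthogonal sum. Its last term has norm at most $\sqrt k\,\tau$. Hence $\|X^+-A\|\le2\sqrt{dk}\,\tau/(\beta c(X))$.

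The first sweep thus has error at most $\frac12$, so its output has correlation at least $\frac12$. The second has error at most $\varepsilon$. Finally, a tensor at distance less than $\sigma$ from $A$ has TT-rank at least $r'$.
\end{proof}

If $A\ge0$, then $1=\E A^2\le\nu\,\E A$, and the constant tensor is a valid start with $\theta=1/\nu$. No initialization or side information is then needed. The proof also covers data of approximately low rank: if $\E[y\mid\omega]=A(\omega)+F(\omega)$, the error bound for a sweep remains valid after increasing the threshold $\tau$ by $\|F\|$.

Both hypotheses have a computational reason. Let $\chi$ be the parity of an unknown subset of binary modes. The tensor $\chi$ has $\beta=1$, and $(1+\chi)/\sqrt2$ has a known correlated start. Completing either one under \eqref{eq:noise} includes the problem of learning parities with noise, for which no algorithm polynomial in $d$ is known. See \cite{BM} for the related barrier at fixed order.

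\section{Conclusions}

The tangent space and the $d-1$ subcones of \cite{VV} satisfy an angle condition that depends only on the conditioning of the individual cores and on the correlation with the target. For completion, this gives a global error bound and excludes spurious incoherent local minimizers below the level $(1-\theta^2)f_\Omega(0)$. Under the RIP, it identifies the factor $\sqrt d$ that is gained by allowing the rank to grow. It also yields a two-sweep method with a sample size nearly linear in $n$.

Three limitations remain. The exponent $C$ in Theorem~\ref{thm:main} is large and was not optimized. The parameters $\mu$, $\nu$ and $1/\theta$ can themselves grow exponentially with $d$ for particular families of tensors. Finally, we have not proven that the iterates of the unmodified method of \cite{VV} stay incoherent.

\begin{thebibliography}{99}
\bibitem{AB} {\sc Anthony, M., and Bartlett, P.~L.} {\em Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
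\bibitem{BM} {\sc Barak, B., and Moitra, A.} Noisy tensor completion via the sum-of-squares hierarchy. In {\em COLT} (2016).
\bibitem{BZ} {\sc Budzinskiy, S., and Zamarashkin, N.} Tensor train completion: local recovery guarantees via Riemannian optimization. {\em Numer. Linear Algebra Appl. 30} (2023), e2520.
\bibitem{CLX} {\sc Cai, J.-F., Li, J., and Xia, D.} Provable tensor-train format tensor completion by Riemannian optimization. {\em J. Mach. Learn. Res. 23} (2022).
\bibitem{FG} {\sc Frandsen, A., and Ge, R.} Optimization landscape of Tucker decomposition. {\em Math. Program. 193} (2022).
\bibitem{Fur} {\sc Furman, Z., W\"aldchen, S., Bei, Y., and Hodgkinson, L.} Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057 (2026).
\bibitem{GA} {\sc Gao, B., and Absil, P.-A.} A Riemannian rank-adaptive method for low-rank matrix completion. {\em Comput. Optim. Appl. 81} (2022), 67--90.
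\bibitem{GLM} {\sc Ge, R., Lee, J.~D., and Ma, T.} Matrix completion has no spurious local minimum. In {\em NeurIPS} (2016).
\bibitem{GLD} {\sc Gleis, A., Li, J.-W., and von Delft, J.} Controlled bond expansion for DMRG ground state search at single-site costs. arXiv:2207.14712 (2022).
\bibitem{HLB} {\sc Ha, W., Liu, H., and Barber, R.~F.} An equivalence between critical points for rank constraints versus low-rank factorizations. {\em SIAM J. Optim. 30} (2020).
\bibitem{HRS} {\sc Holtz, S., Rohwedder, T., and Schneider, R.} The alternating linear scheme for tensor optimization in the tensor train format. {\em SIAM J. Sci. Comput. 34} (2012), A683--A713.
\bibitem{HHS} {\sc Hubig, C., Haegeman, J., and Schollw\"ock, U.} Error estimates for extrapolations with matrix-product states. {\em Phys. Rev. B 97} (2018).
\bibitem{Hur} {\sc Hur, Y., Hoskins, J.~G., Lindsey, M., Stoudenmire, E.~M., and Khoo, Y.} Generative modeling via tensor train sketching. {\em Appl. Comput. Harmon. Anal. 67} (2023).
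\bibitem{KMO} {\sc Keshavan, R.~H., Montanari, A., and Oh, S.} Matrix completion from a few entries. {\em IEEE Trans. Inform. Theory 56} (2010).
\bibitem{KR} {\sc Khavari, B., and Rabusseau, G.} Lower and upper bounds on the pseudo-dimension of tensor network models. In {\em NeurIPS} (2021).
\bibitem{Kut} {\sc Kutschan, B.} Tangent cones to tensor train varieties. {\em Linear Algebra Appl. 544} (2018), 370--390.
\bibitem{LN} {\sc Li, J., and Ng, M.~K.} Tensor completion using subspace information. arXiv:2609.24501 (2026).
\bibitem{LLS} {\sc Li, Y., Long, P.~M., and Srinivasan, A.} Improved bounds on the sample complexity of learning. {\em J. Comput. System Sci. 62} (2001).
\bibitem{LOV} {\sc Lubich, C., Oseledets, I.~V., and Vandereycken, B.} Time integration of tensor trains. {\em SIAM J. Numer. Anal. 53} (2015), 917--941.
\bibitem{MZ} {\sc McRae, A.~D., and Zhang, R.~Y.} Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381 (2026).
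\bibitem{Min} {\sc Minsker, S.} Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. {\em Ann. Statist. 46} (2018).
\bibitem{Ose} {\sc Oseledets, I.~V.} Tensor-train decomposition. {\em SIAM J. Sci. Comput. 33} (2011), 2295--2317.
\bibitem{PVWC} {\sc Perez-Garcia, D., Verstraete, F., Wolf, M.~M., and Cirac, J.~I.} Matrix product state representations. {\em Quantum Inf. Comput. 7} (2007).
\bibitem{QWZ} {\sc Qin, Z., Wakin, M.~B., and Zhu, Z.} Guaranteed nonconvex factorization approach for tensor train recovery. arXiv:2401.02592 (2024).
\bibitem{Ste} {\sc Steinlechner, M.} Riemannian optimization for high-dimensional tensor completion. {\em SIAM J. Sci. Comput. 38} (2016), S461--S484.
\bibitem{Tro} {\sc Tropp, J.~A.} User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math. 12} (2012).
\bibitem{VV} {\sc Vermeylen, C., and Van Barel, M.} A Riemannian rank-adaptive method for higher-order tensor completion in the tensor-train format. arXiv:2402.12182 (2024).
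\bibitem{YX} {\sc Yu, C.~L., and Xi, X.} Tensor completion with nearly linear samples given weak side information. {\em Proc. ACM Meas. Anal. Comput. Syst. 6}, 2 (2022), Article 39.
\end{thebibliography}

\appendix
\section{Concentration bounds}

Three standard results are used.
\begin{itemize}
\item The matrix Bernstein inequality \cite[Theorem~1.6]{Tro}. Let $S$ be a random $p_1\times p_2$ matrix with $\|S\|_2\le t$ and $\|\E SS^\top\|_2,\|\E S^\top S\|_2\le V$. Except with probability $(p_1+p_2)e^{-\ell}$, the average $\bar S$ of $m$ independent copies satisfies
\begin{equation}\label{eq:bern}
\|\bar S-\E S\|_2\le\sqrt{2V\ell/m}+4t\ell/(3m).
\end{equation}
\item A class of functions whose value at each point is a polynomial of degree at most $D$ in $P$ real parameters has pseudo-dimension $O(P\log(2D))$ \cite[Theorem~8.3]{AB}. This was applied to tensor networks in \cite{KR}.
\item For a class of functions with values in $[-1,1]$ and pseudo-dimension $v$, all empirical means of $m$ independent samples are within $O(\sqrt{(v+\log(1/p))/m})$ of their expectations, except with probability $p$ \cite{LLS}.
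\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We show that each property fails with probability at most $p/3$.

(S1) The product $Y(\omega)Z(\omega)$ is a polynomial of degree $2d$ in at most $8dn\mu^4$ core entries. Let $h(x):=\max(-1,\min(1,x))$. Composition with $h$ does not increase the pseudo-dimension. Hence the empirical mean of $h(YZ)$ is within $\zeta^2/4$ of its expectation, for all $Y$ and $Z$ at once. Apply this to $Y/M$ and $Z$, and use $|x-Mh(x/M)|\le x^2/M$. With $b:=\|Y\|_\infty(\|Z\|+\|Z\|_\Omega)$, we obtain
\[
|\langle Y,Z\rangle_\Omega-\langle Y,Z\rangle|\le\zeta^2M/4+b^2/M\qquad\text{for all }M>0 .
\]
The infimum of the right-hand side is $\zeta b$.

(S2) For each pair $j\neq l$, apply \eqref{eq:bern} to the $n_j\times n_l$ matrix whose only nonzero entry is $\sqrt{n_jn_l}$, at position $(\omega_j,\omega_l)$. One can take $t=V=n$, and the deviation is at most $\zeta^2$. A union bound over the pairs gives (S2).

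(S3) A tangent vector $\xi$ at $A$ is an orthogonal sum of tensors $\xi_i\in\ran(L_{i-1}^AR_i^A)$. A slice of $\xi_i$ in mode $i$ has norm at most $\sqrt n\|\xi_i\|$, so \eqref{eq:point} gives $\|\xi\|_\infty\le\mu^2\sqrt{dn}\,\|\xi\|$. Let $\varphi(\omega)$ be the vector of values of an orthonormal basis of the tangent space. Then $|\varphi|^2\le dn\mu^4$ and $\E\varphi\varphi^\top=I$, and the dimension is at most $dn\mu^4$. Applying \eqref{eq:bern} to $\varphi\varphi^\top$ with $t=V=dn\mu^4$ gives a deviation of at most $\frac34$, which proves (S3).
\end{proof}

\end{document}
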